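\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vecs}{vecs}
\newcommand{\vep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Ave}{\frac1n\sum_{j=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}

\title{The Sharp Growth Exponent For Estimated Independence Constraints In Empirical Likelihood Weighting Of Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies empirical likelihood (EL)-weighted estimators that impose independence of an error and a covariate through $m^2$ cosine constraints, with the errors and both distribution functions estimated. For structural equation models, Wang and Peng required $m^{12}/n\to0$. Assuming $2r\ge4$ moments, finite Fisher information and a regular covariate distribution, we prove asymptotic normality of the same estimator of the structural parameters for $m\le n^\gamma$ whenever $\gamma<3r/(6r+2)$. We show that no larger exponent is possible. The admissible number of constraints thus rises from $n^{1/6}$ to nearly $n^{6/7}$ under four moments, and to any power of $n$ below one when all moments are finite. The limit includes a contribution of the preliminary estimator, which corrects the earlier covariance formula. The results rest on an expansion for linear functionals, with an explicit bias, that holds for every $\gamma<1/2$.
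\end{abstract}

\section{Introduction}

A structural equation model (SEM) prescribes the covariance matrix of an observed vector $Z$ up to a finite-dimensional parameter: $\Var(Z)=\Sigma(\vt)$, $\vt\in\Theta$. Let $\vecs$ list the upper triangular entries of a matrix, and put $\sigma(\vt)=\vecs\Sigma(\vt)$. Given an estimate $s$ of $\vecs\Var(Z)$, a minimum discrepancy function (MDF) estimator minimizes a criterion $\mathcal F(s,\sigma(\vt))$; see Shapiro (2007) \cite{Sh}. Ordinarily $s$ is the vector $s_n$ of sample covariances of i.i.d.\ observations $Z_1,\dots,Z_n$.

Side information can be brought in by reweighting. Given constraint vectors $u_1,\dots,u_n$, we say that the \emph{EL-weights exist} if some $\zeta$ satisfies
\begin{equation}\label{weights}
w_j=\frac1{1+\zeta^\top u_j}>0,\qquad \sum_{j=1}^n w_ju_j=0 .
\end{equation}
Then $\sum_jw_j=n$, and $(w_j/n)$ is the unique maximizer of the constrained empirical likelihood. The EL-weighted MDF estimator $\hat\vt$ uses, in place of $s_n$,
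\[
\hat s_n=\vecs\ \Ave w_j(Z_j-\bar Z)(Z_j-\bar Z)^\top .
\]
Let $\phi_k(s)=\sqrt2\cos(k\pi s)$, $\Phi=(\phi_1,\dots,\phi_m)^\top$ and $u(s,t)=\Phi(s)\otimes\Phi(t)$. To exploit the independence of an error $\vep$ and a covariate $X$, Wang and Peng (2023) \cite{WP} used the $m^2$ estimated constraints
\begin{equation}\label{constr}
u_j=u\big(F_n(\hat\vep_j),G_n(X_j)\big).
\end{equation}
Here the $\hat\vep_j$ are residuals from a preliminary fit, and $F_n,G_n$ are the empirical distribution functions of the residuals and the covariates. Their result for SEM, Theorem 3.2 of \cite{WP}, asserts asymptotic normality of $\hat\vt$ when $m^{12}/n\to0$.

We replace the exponent $1/12$ by the best possible one. If $Z$ has $2r\ge4$ moments, it is
\[
\gamma_r=\frac{3r}{6r+2}.
\]
Thus $\gamma_2=3/7$, and $\gamma_r$ increases to $1/2$, where there would be as many constraints as observations. The threshold comes from a bias of size $(m^2/n)^2$ that is concentrated on the extreme ranks of the residuals, so that only the tails of the error see it. Any root-$n$ consistent preliminary estimator is allowed, without discretization or sample splitting. Remarks \ref{hyp} and \ref{cov} compare our hypotheses and our limit with those of \cite{WP}.

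Empirical likelihood is due to Owen; see Owen (1990) \cite{Ow}, and Qin and Lawless (1994) \cite{QL} for point estimation. Hjort, McKeague and Van Keilegom (2009) \cite{HMV} treated plug-in constraints and growing dimension. Peng and Schick (2013, 2018) \cite{PS13,PS18} developed tests, including tests of independence, and estimators with estimated constraints. M\"uller, Peng and Schick (2019) \cite{MPS} used a growing number of such constraints to estimate a regression slope efficiently. For known constraints, Portier and Segers (2019) \cite{PoS} analyzed least squares weights under a condition that permits $o(n^{1/2})$ constraints. Shen and Xu (2026) \cite{SX} obtained a normal limit for the EL ratio with nearly $n^{2/3}$ known constraints.

Several of our tools have precedents. The vanishing of the first-order bias of EL is familiar from Newey and Smith (2004) \cite{NS}. Song (2025) \cite{So} used expansions of arbitrary order for regression adjustment under randomization. Lemma \ref{mom} is a form of the Weingarten formula for centered permutation matrices; see Collins and Nagatsu (2025) \cite{CN}. The passage from errors to residuals is a quantitative version of Le Cam's contiguity argument, as used for rank statistics by Jure\v ckov\'a (1969) \cite{Ju}.

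Section \ref{main} gives the results for linear functionals. Section \ref{sem} applies them to SEM, and Section \ref{sharp} shows that $\gamma_r$ cannot be increased. The theorems of Section \ref{main} are proved in Section \ref{proofs}.

\section{The main results}\label{main}

Throughout, $n$ is large, $0<\gamma<1/2$ is fixed, and
\[
1\le m\le n^\gamma,\qquad \delta=1-2\gamma,\qquad \kappa=m^2/n\le n^{-\delta}.
\]
In particular $m/n\le n^{-1/2-\delta/2}$. The letters $c,C$ denote positive constants, and $r'$ is the exponent conjugate to $r$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. As in random matrix theory, $Y\prec Y'$ or $Y=O_\prec(Y')$ means that $|Y|\le n^cY'$ w.o.p.\ for every $c>0$. We also use this notation for nonrandom quantities. Such bounds are uniform in the objects that vary with $n$, so polynomially many of them hold simultaneously.

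The sets $[n]=\{1,\dots,n\}$ and $[n]^2$ carry the uniform probability measure. Integrals, inner products, norms $\|\cdot\|_r$ and operator kernels on them refer to this measure. The Euclidean norm is $|\cdot|$.

Given the two marginal samples, independent variables are paired by a uniform random permutation. We therefore begin with such a permutation $\varpi$ of $[n]$. Put $z_i=(i,\varpi(i))$ and $P_n\psi=n^{-1}\sum_i\psi(z_i)$. Fix a sequence $1\le\Lambda_n=n^{o(1)}$ and assume the following.
\begin{itemize}
\item[(C)] $K_1,K_2$ are nonrandom orthogonal projections on $L_2([n])$ with $K_11=0$, and their kernels satisfy $|K_\nu(i,i')|\le\Lambda_nm$ and $n^{-1}\sum_{i'}|K_\nu(i,i')|\le\Lambda_n$ for $\nu=1,2$.
\end{itemize}
Let $\mathcal V$ be the range of $K=K_1\otimes K_2$. Let $w_i$ be the EL-weights for the constraints $\sum_iw_iv(z_i)=0$, $v\in\mathcal V$, and put $\hat\theta(\psi)=n^{-1}\sum_iw_i\psi(z_i)$.

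\begin{theorem}\label{T1}
Assume (C). The weights exist w.o.p., and
\begin{equation}\label{small}
\max_i|w_i-1|\prec\kappa^{1/2},\qquad \sup_{v\in\mathcal V,\ \|v\|_2=1}|P_nv^2-1|\prec\kappa^{1/2}.
\end{equation}
There is a nonrandom function $\beta$ on $[n]^2$, determined by $K_1,K_2,\gamma$, with $\|\beta\|_\infty\prec\kappa^2$, such that for each nonrandom $\psi$ with $\|\psi\|_2\le1$,
\begin{equation}\label{exp}
\hat\theta(\psi)=P_n(\psi-K\psi)+\ip\psi\beta+O_\prec\big(n^{-1/2-\delta/4}(1+P_n\psi^2)\big).
\end{equation}
\end{theorem}

The bound $\kappa^2$ makes the bias negligible when $\gamma<3/8$. For cosines we can go further. The functions $1,\phi_1,\dots,\phi_m$ are orthonormal on the grid $s_i=(i-1/2)/n$. The projection onto the last $m$ of them has kernel $A(s_i,s_{i'})$, where
\begin{equation}\label{dir}
A(s,t)=\Phi(s)^\top\Phi(t)=\tfrac12\{\mathcal D(s-t)+\mathcal D(s+t)\},\qquad \mathcal D(x)=2\sum_{k=1}^m\cos k\pi x .
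\end{equation}
Since $|\mathcal D(x)|\le\min(2m,1+1/|x|)$ for $|x|\le1$, this projection, also denoted by $A$, satisfies (C).

\begin{theorem}\label{T2}
Assume (C) with $K_1=A$, and let $1\le r<\infty$. Suppose that $\sum_i\psi(i,j)=0$ for every $j$, or that $K_2=A$ and $\ip\psi1=0$. Then
\[
\ip\psi\beta\prec\|\psi\|_r\,m^{3+1/r}n^{-2}.
\]
\end{theorem}

The inequality $\gamma(3+1/r)-2<-1/2$ is equivalent to $\gamma<\gamma_r$. We first record the consequence when the errors are observed.

\begin{theorem}\label{T3}
Let $(\vep_j,X_j)$ be i.i.d.\ pairs of independent real variables with continuous distribution functions. Let $E|\psi(\vep,X)|^r<\infty$ for some $r\ge2$, and put $\theta=E\psi(\vep,X)$. Let $\hat\theta_n=n^{-1}\sum_jw_j\psi(\vep_j,X_j)$ use the constraints \eqref{constr} with $\hat\vep_j=\vep_j$. If $m\to\infty$ and $\gamma<\gamma_r$, then
\[
\hat\theta_n=\theta+\Ave\{E(\psi\mid\vep=\vep_j)+E(\psi\mid X=X_j)-2\theta\}+o_p(n^{-1/2}).
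\]
For every $\gamma<1/2$, the same expansion holds for $\hat\theta_n-\ip{\psi_n}\beta$. Here $\psi_n(i,j)=\psi(\vep_{(i)},X_{(j)})$ is formed from the order statistics, and $\beta$ corresponds to $K_1=K_2=A$.
\end{theorem}

\begin{remark}
This influence function is additive, and hence is the efficient one in the independence model. For the same constraints, condition (2.18) in Theorem 2.4 of \cite{WP} already requires $m^8/n\to0$.
\end{remark}

\section{Asymptotic properties of the EL-weighted MDF estimator}\label{sem}

\subsection{The model and side information}

Let $Z=(Y^\top,X^\top)^\top$, where
\[
Y=BY+\Gamma X+e,\qquad e\text{ is independent of }X,
\]
and $I-B$ is invertible. Translations change neither ranks nor covariances, so we take $Ee=0$ and $EX=0$. For a fixed $a\ne0$ put
\[
\vep=a^\top e,\qquad v=a/|a|^2,\qquad e^\perp=e-\vep v .
\]
Let $F,G$ be the distribution functions of $\vep,X$. Given root-$n$ consistent estimators $\check B,\check\Gamma$, let $\hat\vep_j=a^\top(Y_j-\check BY_j-\check\Gamma X_j)$, and let $\hat w_j$ be the EL-weights for \eqref{constr}. We use three conditions.
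\begin{itemize}
\item[(R1)] $E|Z|^{2r}<\infty$ for some $r\ge2$.
\item[(R2)] Given $e^\perp$, the variable $\vep$ has an absolutely continuous density $f(\cdot\mid e^\perp)$, whose Fisher information for location $J=J(e^\perp)$ satisfies $E[(1+|e^\perp|^2)J]<\infty$.
\item[(R3)] $G(X)$ has a continuous, strictly positive density $\omega$ on $[0,1]$.
\end{itemize}
For scalar $e$, (R2) says that the Fisher information is finite. For scalar $X$, (R3) says that $G$ is continuous. Under (R2) we have $f(\cdot\mid e^\perp)\le J^{1/2}$, so $\vep$ has a bounded density. Its score is $\ell(\vep)=E(\ell^\perp\mid\vep)$, where $\ell^\perp=-(f'/f)(\vep\mid e^\perp)$.

For the MDF step we make the usual assumptions.
\begin{itemize}
\item[(M)] $\Theta$ is compact and the true value $\vt_0$ is interior. The map $\sigma$ is continuous, equals $\sigma_0=\sigma(\vt_0)$ only at $\vt_0$, and is $C^2$ near $\vt_0$, where its Jacobian $\dot\sigma$ has full column rank. The function $\mathcal F\ge0$ is $C^2$ and vanishes exactly on the diagonal. Its Hessian $2H_0$ in the second argument at $(\sigma_0,\sigma_0)$ is positive definite.
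\end{itemize}

\begin{remark}\label{hyp}
We do not need the leave-one-out condition (L) of \cite{WP}, their derivative conditions (S), or the assumptions in their Remarks 3.1 and 3.2. Two distributional hypotheses are stronger than theirs. Condition (R2) replaces boundedness of the error density; the score $\ell$ enters the limit below. Condition (R3) replaces, and implies, their two-sided eigenvalue bound for $E[\Phi\Phi^\top(G(X))]$.
\end{remark}

\subsection{The asymptotic properties}

We need three lemmas. Call $n$ points of $[0,1]^\nu$ \emph{spread} if each cube of side $1/m$ contains at most $Cn/m^\nu$ of them. Let $S$ be the orthogonal projection of $L_2[0,1]$ onto $\mathcal T=\operatorname{span}(\phi_1,\dots,\phi_m)$. For $1<p<\infty$ and cosine polynomials $h$ of degree $O(m)$, we use the classical inequalities of M.~Riesz, Bernstein and Nikolskii (see \cite{DL,Zy}):
\begin{equation}\label{classical}
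\|S\|_{L_p\to L_p}\le C_p,\qquad \|h'\|_p\le Cm\|h\|_p,\qquad \|h\|_\infty\le Cm^{1/p}\|h\|_p .
\end{equation}

\begin{lemma}\label{design}
Let $\omega$ be as in (R3). Suppose that the empirical distribution of $V_1,\dots,V_n\in[0,1]$ is within Kolmogorov distance $d_n=n^{-1/2}\log n$ of the law with density $\omega$. Then the $V_j$ are spread, the eigenvalues of $n^{-1}\sum_j\Phi\Phi^\top(V_j)$ lie in $[c,C]$, and the projection $K_2$ onto $\{(h(V_j))_j:h\in\mathcal T\}$ satisfies (C). The constants and $\Lambda_n$ depend only on $\omega$ and $\gamma$.
\end{lemma}

\begin{proof}
The points are spread because $md_n\to0$. Integration by parts gives, for absolutely continuous $g$,
\begin{equation}\label{koksma}
\Big|\Ave g(V_j)-\int g\omega\Big|\le d_n\int|g'| .
\end{equation}
Taking $g=h^2$ with $h\in\mathcal T$ gives the eigenvalue bounds, and hence $|K_2(j,j')|\le Cm$.

Fix $p\ge2$. We claim that $\|h\|_p\le C_p\|S(\omega h)\|_p$ for $h\in\mathcal T$. For $p=2$ this follows from $\min\omega>0$. In general, for a cosine polynomial $\omega_0$,
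\[
h=S\big[\omega^{-1}\{S(\omega h)+(I-S)(\omega_0h)+(I-S)((\omega-\omega_0)h)\}\big].
\]
Choose $\omega_0$, independently of $m$, so close to $\omega$ in supremum norm that the last term contributes at most $\|h\|_p/2$. The middle term lies in the span of $1,\phi_{m+1},\dots,\phi_{m+\deg\omega_0}$. Its supremum is therefore at most $C_p\|h\|_2\le C_p\|S(\omega h)\|_p$. This proves the claim.

Now let $\|x\|_\infty\le1$ and write $(K_2x)_j=h(V_j)$ with $h\in\mathcal T$. For $g\in\mathcal T$ we have $\sum_j(hg)(V_j)=\sum_jx_jg(V_j)$. Applying \eqref{koksma} to $hg$ and $|g|$, and using \eqref{classical}, we get
\[
\Big|\int hg\omega\Big|\le C(1+md_n\|h\|_p)\|g\|_{p'} .
\]
Duality and the claim give $\|h\|_p\le C_p(1+md_n\|h\|_p)$. Hence $\|h\|_p\le C_p$ and $\|h\|_\infty\le C_pm^{1/p}$. As $p$ is arbitrary, the row bound in (C) follows.
\end{proof}

\begin{lemma}\label{stable}
Let $x_1,\dots,x_n\in[0,1]^\nu$ be spread, $\nu\in\{1,2\}$, and let $\max_j|x_j'-x_j|\le d\le1/m$.
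\begin{itemize}
\item[(a)] If $h$ is a cosine polynomial of degree at most $m$ in each variable, then $n^{-1}\sum_j\{h(x_j')-h(x_j)\}^2\le C(md)^2\int h^2$.
\item[(b)] Let $\nu=2$ and $d=3n^{-1}\log n$. Suppose that $n^{-1}\sum_juu^\top(x_j)$ has eigenvalues in $[c,C]$, and that the weights $w_j$ for $u(x_j)$ exist with $|w_j-1|\le1/5$. Then the weights $w'_j$ for $u(x_j')$ exist, and $\|w'-w\|_2\le Cmd=o(n^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Divide $[0,1]^\nu$ into cubes of side $1/m$, and enlarge each to the concentric cube $I^*$ of side $3/m$. The fundamental theorem of calculus in each variable gives
\[
\sup_{I^*}g^2\le Cm^\nu\sum_{\alpha\in\{0,1\}^\nu}m^{-2(\alpha_1+\dots+\alpha_\nu)}\int_{I^*}(\partial^\alpha g)^2 .
\]
Apply this to the partial derivatives of $h$. By Parseval's identity, $\sum_{I^*}\sup_{I^*}|\nabla h|^2\le Cm^{\nu+2}\int h^2$. The mean value theorem now gives (a).

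(b) Write $u_j=u(x_j)$ and $u_j'=u(x_j')$. The multiplier for the $u_j$ satisfies $|\zeta^\top u_j|\le1/4$, so $|\zeta|\le C$. Since $|u_j'-u_j|\le Cm^2d\to0$, we have $|\zeta^\top u_j'|\le1/3$. By (a), $\|(b^\top(u_j'-u_j))_j\|_2\le Cmd|b|$ for all $b$. Thus the Gram matrix of the $u_j'$ also has eigenvalues bounded above and below. Moreover $\tilde w_j=1/(1+\zeta^\top u_j')$ satisfies
\[
\|\tilde w-w\|_2\le Cmd,\qquad \Big|\Ave\tilde w_ju_j'\Big|\le Cmd .
\]
As $|u_j'|\le2m$ and $m^2d\to0$, Lemma \ref{convex} supplies a multiplier within $Cmd$ of $\zeta$, and (b) follows.
\end{proof}

The third lemma carries statements about errors over to residuals. Put $\Xi_j=(e_j^\perp,X_j)$ and
\[
\Delta_j=\eta^\top\Xi_j,\qquad e_j^\eta=e_j+v\Delta_j,\qquad \vep_j^\eta=\vep_j+\Delta_j,\qquad \cS^\eta=(e_j^\eta,X_j)_{j\le n}.
\]
For fixed $R$, let $\cN$ be an $n^{-3}$-net of $\{|\eta|\le Rn^{-1/2}\}$ of size polynomial in $n$.

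\begin{lemma}\label{transfer}
Assume (R1) and (R2). If $\cS^0$ lies w.o.p.\ in a measurable set $\mathcal E_n$, then with probability tending to one $\cS^\eta\in\mathcal E_n$ for all $\eta\in\cN$.
\end{lemma}

\begin{proof}
Let $P_\eta$ be the law under which $\vep_j$ has conditional density $f(\cdot+\Delta_j\mid e_j^\perp)$ given $\Xi_j$. Under $P_\eta$, the sample $\cS^\eta$ has the law that $\cS^0$ has under $P$. Let $g_j=f(\cdot\mid e_j^\perp)^{1/2}$, which is absolutely continuous with $\int g_j'^2=J(e_j^\perp)/4$. The likelihood ratio is
\[
\mathcal L_\eta=\prod_j(1+W_j)^2,\qquad W_j=g_j(\vep_j+\Delta_j)/g_j(\vep_j)-1 .
\]
With $\mathcal M$ the Hardy--Littlewood maximal operator, put $N_j=|\Xi_j|(\mathcal Mg_j')(\vep_j)/g_j(\vep_j)$. Then $|W_j|\le|\eta|N_j$. Since $\mathcal M$ is bounded on $L_2$, $EN_j^2\le CE[|\Xi|^2J]<\infty$. Consequently $\max_jN_j=o_p(n^{1/2})$ and, uniformly in $\eta$, $\max_j|W_j|=o_p(1)$ and $\sum_jW_j^2=O_p(1)$. Also
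\[
E(W_j\mid\Xi_j)=-\tfrac12\int\{g_j(\cdot+\Delta_j)-g_j\}^2\ge-\Delta_j^2J(e_j^\perp)/8 .
\]
The variables $W_j1[N_j\le n^{1/2}]$ are therefore bounded by $R$, with means at least $-C/n$ and variances at most $C/n$. By Bernstein's exponential inequality and a union bound, their sum exceeds $-C\log n$ for all $\eta\in\cN$ with probability tending to one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $P(\min_\cN\mathcal L_\eta\ge n^{-C})\to1$ for some $C$. Finally,
\[
\sum_{\eta\in\cN}P(\cS^\eta\notin\mathcal E_n,\ \mathcal L_\eta\ge n^{-C})\le n^C|\cN|\,P(\cS^0\notin\mathcal E_n)\to0 .\qedhere
\]
\end{proof}

Let $\varphi_1$ be the componentwise projection of $\vecs(ZZ^\top)$ onto the closed span of the functions $\phi_k(F(\vep))\phi_l(G(X))$, $k,l\ge1$. With $\Pi=(I-B)^{-1}\Gamma$, set
\begin{gather*}
\varphi=\varphi_1-E(\varphi_1\mid\vep),\qquad \mathbf C=E[\varphi\,\ell(\vep)X^\top],\qquad \check t=\{\check\Gamma-(I-\check B)\Pi\}^\top a,\\
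\mathbf L=(\Pi^\top,I)^\top,\qquad \mathbf M=(\dot\sigma^\top H_0\dot\sigma)^{-1}\dot\sigma^\top H_0 .
\end{gather*}

\begin{theorem}\label{TSEM}
Assume (R1)--(R3). Let $m\to\infty$ with $m\le n^\gamma$ and $\gamma<\gamma_r$. Then the weights $\hat w_j$ exist with probability tending to one, and
\begin{equation}\label{semexp}
\hat s_n=s_n-\Ave\varphi(Z_j)+\mathbf C\check t+\vecs(\mathbf LR_n\mathbf L^\top)+o_p(n^{-1/2}),
\end{equation}
where $R_n=n^{-1}\sum_j(\hat w_j-1)X_jX_j^\top=o_p(1)$. If $X$ is scalar or $\gamma<3/8$, then $R_n=o_p(n^{-1/2})$.

Suppose also that (M) holds and that $\check t=n^{-1}\sum_j\tau(Z_j)+o_p(n^{-1/2})$, with $\tau$ centered and square-integrable, as for the ordinary MDF estimator. Put $\mathbf D=\Var\{\vecs(ZZ^\top)-\varphi+\mathbf C\tau\}$. If $X$ is scalar or $\gamma<3/8$, then
\begin{equation}\label{clt}
\sqrt n(\hat\vt-\vt_0)\Longrightarrow N(0,\mathbf M\mathbf D\mathbf M^\top).
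\end{equation}
For $X$ of any dimension and every $\gamma<\gamma_r$, if the entries of $\vecs\Var(X)$ are free coordinates of $\vt$, then \eqref{clt} holds for the subvector of all other coordinates.
\end{theorem}

\begin{proof}
Steps 1--3 use only $\gamma<1/2$. The entries of $ZZ^\top$ are linear combinations of monomials $p(e)q(X)$ of total degree two. We first treat $\deg p\ge1$, so that $\deg q\le1$. Let $q^\dagger$ be the projection of $q(X)$ onto the closed span of the $\phi_l(G(X))$, and put
\[
p^*(\vep)=E(p\mid\vep)-Ep,\qquad q^*=q^\dagger-Eq^\dagger .
\]
The function $\varphi$ corresponding to $pq$ is $p^*q^*$. Put $b=E[p(e)\Phi(F(\vep))]$ and $H=b^\top\Phi\circ F$. Then $|b|\le C$, $EH(\vep)=0$, and $H(\vep)\to p^*(\vep)$ in $L_2$.

\smallskip
\emph{Step 1: true errors.} Put $U_j=(\operatorname{rank}\vep_j-1/2)/n$ and $V_j=G_n(X_j)-1/(2n)$. Call a sample \emph{tame} if $n^{-1}\sum_j(|e_j|+|X_j|)^{2r}\le\log n$ and the $V_j$ satisfy the hypothesis of Lemma \ref{design}. In every dimension $\sup|G_n-G|=O_p(n^{-1/2})$; see \cite{Ki}. Hence, with probability tending to one, all $\cS^\eta$, $\eta\in\cN$, are tame. The statements in this step concern $\cS^0$, on the event that it is tame.

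Condition on the $X_j$ and on the unordered set of the $e_j$, and list the latter in increasing order of $\vep_j$. Theorem \ref{T1} applies with $K_1=A$ and with $K_2$ from Lemma \ref{design}. The following hold w.o.p.
\begin{itemize}
\item[(i)] The weights $w_j$ for $u(U_j,V_j)$ exist, $\max_j|w_j-1|\le n^{-\delta/4}$, and the points $(U_j,V_j)$ satisfy the hypotheses of Lemma \ref{stable}(b).
\item[(ii)] $\max_j|U_j-F(\vep_j)|\le n^{-1/2}\log n$, and no interval of length $n^{-2}$ contains more than $\log n$ of the $\vep_j$.
\end{itemize}
In (i), the bounds on weights and eigenvalues follow from \eqref{small} and Lemma \ref{design}. The count in a square of side $1/m$ is hypergeometric with mean at most $Cn/m^2$, and $n/m^2\ge n^\delta$. Chernoff's bound, which is valid without replacement \cite{Ho}, shows that the points are spread. The first part of (ii) is the Dvoretzky--Kiefer--Wolfowitz inequality. The second fails with probability at most $n^k(Cn^{-2})^{k-1}$, where $k=\lceil\log n\rceil$.

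Regard $p,q$ as vectors of sample values, with means $\bar p,\bar q$. Put $\psi=(p-\bar p)\otimes q$ and $y=K_2q-\ip{K_2q}1$. Tameness and (C) give
\begin{equation}\label{ybounds}
\|\psi\|_r\prec1,\qquad P_n\psi^2\prec1,\qquad \|y\|_4\prec1,\qquad \|y\|_\infty\prec m^{1/2}.
\end{equation}
Here we used that $K_2$ has norm at most $\Lambda_n$ on $L_4$, and that $|(K_2q)_j|^2\le K_2(j,j)\|q\|_2^2$. Since $A1=0$,
\[
P_nK\psi=\Ave\hat b^\top\Phi(U_j)y_j,\qquad \hat b=\Ave p(e_j)\Phi(U_j).
\]
By (ii), Lemma \ref{stable}(a) and duality, replacing $U_j$ by $F(\vep_j)$ changes $\hat b$ by $O_\prec(mn^{-1/2})$ in norm. Each coordinate of the resulting average is within $O_\prec(n^{-1/2})$ of its mean. To see this, truncate $p$ at $n^{1/2}\log n$, which changes nothing on tame samples and moves the mean by $O(n^{-1/2})$, and apply Bernstein's exponential inequality. Thus $|\hat b-b|\prec mn^{-1/2}$.

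By Lemma \ref{stable}(a) again, $x_j=\hat b^\top\Phi(U_j)-H(\vep_j)$ satisfies $\|x\|_2\prec mn^{-1/2}$. Also $\|x\|_\infty\prec m^{1/2}$. Listed in rank order, $x$ is fixed by our conditioning, and $y$ has mean zero. Lemma \ref{trees}(c), for a single marked vertex, gives $n^{-1}\sum_jx_jy_j\prec m/n$. Hence \eqref{exp} yields
\begin{equation}\label{step1}
\Ave(w_j-1)\{p(e_j)-\bar p\}q(X_j)=-\Ave H(\vep_j)y_j+\ip\psi\beta+O_\prec(n^{-1/2-\delta/4}).
\end{equation}
By Lemma \ref{transfer}, with probability tending to one, (i), (ii) and \eqref{step1} hold for all $\cS^\eta$, $\eta\in\cN$, with remainder at most $n^{-1/2-\delta/5}$. We denote the corresponding objects by $w^\eta,U^\eta,\psi^\eta$. Note that $y$, $H$ and $\beta$ do not depend on $\eta$.

\smallskip
\emph{Step 2: linearity in $\eta$.} Write $\eta=(\eta_1,-t)$, so that $\Delta_j=\eta_1^\top e_j^\perp-t^\top X_j$. Since $F'$ is bounded, $\int_{\mathbb R}H'^2\le Cm^2$. Therefore
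\begin{equation}\label{modulus}
E[\{H(\vep+x)-H(\vep)\}^2\mid e^\perp]\le Cm^2x^2J^{1/2}.
\end{equation}
Put $d_j=H(\vep_j^\eta)-H(\vep_j)$. Then $|d_j|\le Cm^{1/2}$ and $E(d_j^2\mid X_j)\le C\kappa(1+|X_j|^2)$. Conditionally on the covariates, Bernstein's exponential inequality and \eqref{ybounds} give, uniformly on $\cN$,
\[
\Ave\{d_j-E(d_j\mid X_j)\}y_j\prec m/n .
\]
Integration by parts, followed by \eqref{modulus} and the Cauchy--Schwarz inequality, gives
\[
E(d_j\mid\Xi_j)=\int_0^{\Delta_j}E[H(\vep+x)\ell^\perp\mid e^\perp=e_j^\perp]\,dx
=\Delta_jE[H(\vep)\ell^\perp\mid e^\perp=e_j^\perp]+O\big(m\Delta_j^2J(e_j^\perp)^{3/4}\big).
\]
Thus $E(d_j\mid X_j)=c_\eta-t^\top X_jE[H\ell(\vep)]+O(m(1+|X_j|^2)/n)$, where $c_\eta$ does not depend on $j$. This constant drops out because $\sum_jy_j=0$.

Next we show that $n^{-1}\sum_j\{y_j-q^*(X_j)\}^2\to0$ in probability. Put $g=q-q^\dagger$. By orthogonality, $|n^{-1}\sum_jg(X_j)\Phi(G(X_j))|=O_p((m/n)^{1/2})$. Replacing $G(X_j)$ by $V_j$ costs $O_p(mn^{-1/2})$, by Lemma \ref{stable}(a). The eigenvalue bound of Lemma \ref{design} then gives $\|K_2g\|_2=o_p(1)$. Further, $q^\dagger$ is an $L_2$ limit of functions $h(G(X))$, with $h$ a fixed finite combination of the $\phi_l$. The contraction $K_2$ eventually fixes $(h(V_j))_j$, and $\max_j|h(V_j)-h(G(X_j))|=o_p(1)$. So $\|K_2q^\dagger-q^\dagger\|_2=o_p(1)$, which proves the assertion.

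Conditioning on the covariates and using Chebyshev's inequality, we may now replace $n^{-1}\sum_jH(\vep_j)y_j$ by the average of $p^*q^*$. Uniformly on $\cN$, we obtain
\begin{equation}\label{step2}
\Ave H(\vep_j^\eta)y_j=\Ave p^*(\vep_j)q^*(X_j)-E[p^*\ell]\,E[q^*X^\top]t+o_p(n^{-1/2}).
\end{equation}

\smallskip
\emph{Step 3: the actual residuals.} Put $\check a^\top=a^\top(I-\check B)(I-B)^{-1}$. Then $\hat\vep_j=\check a^\top e_j-\check t^\top X_j$. When $\check a^\top v>0$, the residuals have the same ranks as the $\vep_j^{\check\eta}$, where
\[
\check\eta=(\check a-a,-\check t)/\check a^\top v=(\check a-a,-\check t)+O_p(n^{-1}).
\]
Taking $R$ large, we may assume that $|\check\eta|\le Rn^{-1/2}$. Let $\eta\in\cN$ be nearest to $\check\eta$. With probability tending to one, $\max_j|\vep_j^\eta-\vep_j^{\check\eta}|\le n^{-2}/4$. By (ii), $|F_n(\hat\vep_j)-U_j^\eta|\le2n^{-1}\log n$, even if the residuals have ties. Lemma \ref{stable}(b) shows that the $\hat w_j$ exist and that $\|\hat w-w^\eta\|_2=o_p(n^{-1/2})$.

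Consider the left side of \eqref{step1} for $\cS^\eta$. Replacing $p(e_j^\eta)$ by $p(e_j)$ costs $\max_j|w_j^\eta-1|\,O_p(n^{-1/2})$. The centering $\bar p$ has no effect if $q=1$. If $q$ is linear, then $\bar p=O_p(n^{-1/2})$, and removing it has the same negligible cost. With \eqref{step2} we conclude that
\begin{equation}\label{step3}
\Ave(\hat w_j-1)p(e_j)q(X_j)=-\Ave p^*(\vep_j)q^*(X_j)+E[p^*\ell]\,E[q^*X^\top]\check t+\ip{\psi^\eta}\beta+o_p(n^{-1/2}).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} For $\gamma<\gamma_r$, Theorem \ref{T2} gives $\ip{\psi^\eta}\beta=o_p(n^{-1/2})$. Since $\|\hat w-1\|_2=o_p(1)$, we have $R_n=o_p(1)$, and centering at $\bar Z$ changes $\hat s_n-s_n$ by $o_p(n^{-1/2})$. The monomials with $p=1$ contribute $\mathbf LR_n\mathbf L^\top$. This proves \eqref{semexp}.

To bound $R_n$ more closely, apply \eqref{exp} to $\psi=1\otimes(q-\bar q)$ with $q$ quadratic, for which $K\psi=0$. The bias is $O_\prec(\kappa^2)$, which is negligible if $\gamma<3/8$. If $X$ is scalar, then $K_2=A$ after ordering the $X_j$, and Theorem \ref{T2} applies. In both cases Lemma \ref{transfer} and Step 3 give $R_n=o_p(n^{-1/2})$.

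Under (M), the minimizers of $\mathcal F(s,\sigma(\cdot))$ tend to $\vt_0$ as $s\to\sigma_0$. By the implicit function theorem, near $\sigma_0$ the minimizer is a $C^1$ function of $s$ whose derivative at $\sigma_0$ is $\mathbf M$. This function maps $\sigma(\vt)$ to $\vt$. The delta method gives \eqref{clt} when $R_n=o_p(n^{-1/2})$. For the last assertion, obtain $\vt_n$ from $\vt_0$ by adding $R_n$ to $\Var(X)$. Then $\sigma(\vt_n)=\sigma_0+\vecs(\mathbf LR_n\mathbf L^\top)$, so $\sqrt n\{\hat s_n-\sigma(\vt_n)\}\Rightarrow N(0,\mathbf D)$. Continuity of the derivative gives $\hat\vt-\vt_n=\mathbf M\{\hat s_n-\sigma(\vt_n)\}+o_p(n^{-1/2})$, and the assertion follows.
\end{proof}

\begin{remark}\label{cov}
The matrix $\mathbf D$ differs from the one stated in \cite{WP}, which never exceeds $\Var\{\vecs(ZZ^\top)\}$. The proof there treats the effect of replacing errors by residuals (their $\mathbf A_1$) as negligible, whereas that effect produces $\mathbf C\check t$. In the simple regression $Y=\Gamma X+\vep$, take $p=\vep$ and $q=X$ in \eqref{step3}. Since $E[\vep\ell(\vep)]=1$, we get $\hat\Gamma=\check\Gamma+o_p(n^{-1/2})$. The weighted slope is thus efficient exactly when the preliminary slope is.

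Weighting can also increase a variance. If $\omega$ is not constant and $q=1$, then $q^\dagger=1-\{\omega(G(X))\int\omega^{-1}\}^{-1}$, so $q^*\ne0$. As $E[\vep^2\ell(\vep)]=0$, the weighted mean of $\vep^2$ has asymptotic variance $(1+Eq^{*2})\Var(\vep^2)$.
\end{remark}

\section{Sharpness results}\label{sharp}

The exponent $\gamma_r$ cannot be increased, even in simple regression.

\begin{theorem}\label{TS}
Let $r\ge2$, $\gamma_r<\gamma<1/2$ and $m=\lfloor n^\gamma\rfloor$. There is a model $Y=\Gamma X+\vep$ with scalar variables and parameter $(\Gamma,\Var\vep,\Var X)$ that satisfies (R1)--(R3) and has the following property. For every root-$n$ consistent $\check\Gamma$, the EL-weighted MDF estimator $\hat\Psi$ of $\Var\vep$ satisfies
\[
\sqrt n(\hat\Psi-\Var\vep)\to-\infty\quad\text{in probability.}
\]
The uncorrected expansion in Theorem \ref{T3} also fails, for $\psi=\vep^2$.
\end{theorem}

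\begin{proof}
Choose $0<b<1/r$ with $\gamma(3+b)>3/2$. Let $X$ be uniform on $[-1,1]$, and let $\vep$ have quantile function
\[
g(s)=\operatorname{sign}(s-\tfrac12)\{(\sin\pi s)^{-b}-1\}^{1/2}.
\]
This function is smooth with $g'>0$ on $(0,1)$. The score $g''/g'^2$ is $O(s^{b/2})$ near zero and is bounded by symmetry. Also $E|\vep|^{2r_1}<\infty$ for all $r_1<1/b$. So (R1)--(R3) hold. Fix $r_1\in[r,1/b)$ so close to $1/b$ that
\begin{equation}\label{r1}
\kappa^{1/2}m^{3+1/r_1}\le n^{-c}m^{3+b}.
\end{equation}

Apply \eqref{step3} with $p=\vep^2$ and $q=1$. Here $K_1=K_2=A$, $q^*=0$ and $K\psi^\eta=0$. The leading part of $\beta$ is $-n^{-2}(I-K)\Upsilon$, with $\Upsilon$ given in \eqref{ups}. By \eqref{termbound} and \eqref{r1}, the other terms of $\beta$ contribute $o_p(m^{3+b}n^{-2})$. As in the proof of Theorem \ref{T2}, grid averages may be replaced by integrals. With $\bar\Upsilon(s)=\int_0^1\Upsilon(s,t)\,dt$, which has mean zero by \eqref{upsbar} below, we get
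\begin{equation}\label{lead}
\Ave(\hat w_j-1)\vep_j^2=-\frac1{n^2}\cdot\Ave(\vep_j^\eta)^2\bar\Upsilon(U_j^\eta)+o_p(m^{3+b}n^{-2}).
\end{equation}

We now compute $\bar\Upsilon$. Put $\phi_0=1$ and $\varrho(s)=A(s,s)=m+\sum_{k\le m}\cos2k\pi s$. For positive indices, $\int\phi_i\phi_j\phi_k$ equals $2^{-1/2}$ if one index is the sum of the other two, and is zero otherwise. Hence
\[
\alpha:=\int\varrho^2=m^2+\tfrac m2,\qquad \alpha':=\iint A(s,t)^3=\tfrac34m(m-1)<\alpha .
\]
Let $\Omega$ be multiplication by $\alpha\varrho$ minus the integral operator with kernel $\alpha'A(s,t)^2$. Integrating \eqref{ups} over $t$ shows that $\bar\Upsilon$ is the diagonal of the kernel of $A\Omega(I-A)$. Thus
\begin{equation}\label{upsbar}
\bar\Upsilon=\sum_{k=1}^m\ \sum_{l=0\text{ or }l>m}\Omega_{kl}\phi_k\phi_l,\qquad \Omega_{kl}=\ip{\phi_k}{\Omega\phi_l}.
\end{equation}
Let $\iota$ be the indicator of $\{2,4,\dots,2m\}$. For $1\le k\le m<l$, the triple product formula gives
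\[
\Omega_{k0}=2^{-1/2}(\alpha-\alpha')\iota(k),\qquad \Omega_{kl}=\tfrac\alpha2\{\iota(l-k)+\iota(l+k)\}-\alpha'\iota(l+k).
\]
All these numbers are nonnegative, since $\iota(l+k)\le\iota(l-k)$. For even $j\le m$, the $j/2$ pairs with $m-j/2<k\le m$ and $l=k+j$ have $\Omega_{kl}=\alpha/2$.

Put $f_j=\int_0^1(\sin\pi s)^{-b}\cos(j\pi s)\,ds$, which vanishes for odd $j$. The Taylor coefficients $\nu_k$ of $(1-z)^{-b/2}$ are positive and of order $(k+1)^{b/2-1}$, and $(2\sin\pi s)^{-b}=|\sum_k\nu_k\exp(2\pi\mathrm iks)|^2$. So $f_{2l}=2^b\sum_k\nu_k\nu_{k+l}\ge cl^{b-1}$. Since $\phi_k\phi_l=\cos(l-k)\pi s+\cos(l+k)\pi s$ for $k,l\ge1$, it follows that
\begin{equation}\label{lower}
E[\vep^2\bar\Upsilon(F(\vep))]\ge\frac\alpha2\sum_{2\le j\le m,\ j\text{ even}}\frac j2f_j\ge cm^{3+b}.
\end{equation}

It remains to compare this expectation with the average in \eqref{lead}. The function $\bar\Upsilon$ is a cosine polynomial of degree at most $4m$ and mean zero. By \eqref{graph} and \eqref{boundary}, $\|\bar\Upsilon\|_\infty\prec m^4$ and $\|\bar\Upsilon\|_{r_1'}\prec m^{3+1/r_1}$. Replacing $(\vep_j^\eta)^2$ by $\vep_j^2$ costs $O_p(n^{-1/2}\|\bar\Upsilon\|_\infty)$. Since $X$ is bounded, (ii) gives $|U_j^\eta-F(\vep_j)|\le d:=2n^{-1/2}\log n$. So replacing $U_j^\eta$ by $F(\vep_j)$ costs at most
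\[
\Ave\vep_j^2\int_{-d}^d|\bar\Upsilon'(F(\vep_j)+x)|\,dx .
\]
By H\"older's inequality and \eqref{classical}, this has expectation $O_\prec(\kappa^{1/2}m^{3+1/r_1})$. The remaining i.i.d.\ average is within $O_p(n^{-1/2}\|\bar\Upsilon\|_\infty)$ of its mean. All three errors are $o_p(m^{3+b})$ by \eqref{r1}.

Since $m^{3+b}n^{-3/2}\to\infty$, \eqref{lead} and \eqref{lower} give $\sqrt n(n^{-1}\sum_j\hat w_j\vep_j^2-\Var\vep)\to-\infty$ in probability. The choice $\check\Gamma=\Gamma$ proves the assertion about Theorem \ref{T3}. Finally, the model is saturated and $\hat s_n$ is consistent. Hence, with probability tending to one,
\[
\hat\Psi=\min_x\Ave\hat w_j\{Y_j-\bar Y-x(X_j-\bar X)\}^2\le\Ave\hat w_j(\vep_j-\bar\vep)^2=\Ave\hat w_j\vep_j^2+O_p(n^{-1/2}).\qedhere
\]
\end{proof}

We do not decide the endpoint $\gamma=\gamma_r$. Nor do we claim that $3/8$ is sharp for the estimation of $\Var(X)$ when $X$ is a vector.

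\section{Proofs}\label{proofs}

We start with a deterministic lemma and two lemmas on random permutations, and then prove Theorems \ref{T1}--\ref{T3}.

\begin{lemma}\label{convex}
Suppose that $n^{-1}\sum_ju_ju_j^\top\succeq c_0I$, $|u_j|\le u_*$ and $|\zeta_0^\top u_j|\le1/3$. Put $d=|n^{-1}\sum_ju_j/(1+\zeta_0^\top u_j)|$. If $30du_*\le c_0$, then \eqref{weights} has a solution with $|\zeta-\zeta_0|\le5d/c_0$ and $|\zeta^\top u_j|\le1/2$.
\end{lemma}

\begin{proof}
Assume $d>0$. On the ball of radius $x=5d/c_0$ about $\zeta_0$ we have $|\zeta^\top u_j|\le1/2$. There the function $-n^{-1}\sum_j\log(1+\zeta^\top u_j)$ has Hessian at least $(4c_0/9)I$. Its boundary values exceed its value at $\zeta_0$ by at least $-dx+2c_0x^2/9>0$. So it has an interior critical point.
\end{proof}

Define $\xi(i,j)=n1[\varpi(i)=j]-1$, so that $P_n\psi=\ip\psi{1+\xi}$. All row and column sums of $\xi$ vanish.

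For a partition $\sigma$ of $[k]$ into $|\sigma|$ blocks, put $L_\sigma=k-|\sigma|$ and
\[
\delta_\sigma(\mathbf i)=n^{L_\sigma}1[\mathbf i=(i_1,\dots,i_k)\text{ is constant on each block of }\sigma].
\]
Integration against $\delta_\sigma$ identifies the variables within each block. For $S\subset[k]$, let $\sigma_S$ be obtained by splitting off the elements of $S$ as singletons, and put $\delta_\sigma^\circ=\sum_S(-1)^{|S|}\delta_{\sigma_S}$. Write $\rho\le\sigma$ if $\rho$ refines $\sigma$, and let $\mu$ be the M\"obius function of this order.

Let $\chi$ be an auxiliary variable such that $n/\chi$ has the standard gamma distribution with shape $n+1$. Then $E\chi^l=n^l(n-l)!/n!$. For fixed $l$ and $p$, we have $E\chi^l=1+O(1/n)$ and $\|\chi^l-E\chi^l\|_{L_p}=O(n^{-1/2})$.

\begin{lemma}\label{mom}
For $k\le n$,
\[
E\prod_{v=1}^k\xi(i_v,j_v)=\sum\mu(\rho,\sigma)\mu(\rho,\tau)\,n^{L_\rho-L_\sigma-L_\tau}E[\chi^{|\rho|}]\,\delta_\sigma^\circ(\mathbf i)\delta_\tau^\circ(\mathbf j),
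\]
where the sum is over partitions $\sigma,\tau$ without singletons and over $\rho\le\sigma\wedge\tau$.
\end{lemma}

\begin{proof}
The mean of $\prod_v(1+\xi(i_v,j_v))$ is $n^{L_\rho}E\chi^{|\rho|}$ if $\mathbf i$ and $\mathbf j$ have the same pattern of equalities $\rho$, and is zero if their patterns differ. The indicator that $\mathbf i$ has pattern $\rho$ equals $\sum_{\sigma\ge\rho}\mu(\rho,\sigma)n^{-L_\sigma}\delta_\sigma(\mathbf i)$. Insert this for $\mathbf i$ and $\mathbf j$, and then center in each of the $2k$ variables. Centering turns $1+\xi$ into $\xi$ and $\delta_\sigma$ into $\delta^\circ_\sigma$. The latter vanishes if $\sigma$ has a singleton.
\end{proof}

Let $T$ be a fixed connected rooted multigraph, some of whose vertices are marked. We use the same letter for the function
\[
T(z)=\int\prod_{\text{edges }vv'}K(z_v,z_{v'})\prod_{v\text{ marked}}\xi(z_v).
\]
The root variable equals $z$, and the others are integrated over $[n]^2$. For an unmarked graph $\cG$ this function factors as $I_\cG^1\otimes I_\cG^2$, where $I^\nu_\cG$ is the analogous integral of $K_\nu$ over $[n]$. Let $\lambda(\cG)$ be the cycle rank, that is, the number of edges outside a spanning forest. Bound those edges by $\Lambda_nm$ and integrate the others from the leaves inward. Condition (C) gives
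\begin{equation}\label{graph}
\|I_\cG^\nu\|_\infty\prec m^{\lambda(\cG)}.
\end{equation}
This argument also applies with $|K_\nu|$ in place of $K_\nu$, to disconnected graphs, and with any one vertex held fixed.

Let $T/\rho$ be the unmarked graph obtained by identifying the marked vertices in each block of $\rho$. For a tree $T$ we have $\lambda(T/\rho)=L_\rho$, and we put
\[
T^\sharp=\sum_{\rho\text{ without singletons}}n^{-L_\rho}I^1_{T/\rho}\otimes I^2_{T/\rho}.
\]

\begin{lemma}\label{trees}
Assume (C), and let $T$ be a fixed tree with $k\ge1$ marks.
\begin{itemize}
\item[(a)] If the root is unmarked, then $\|T\|_\infty\prec\kappa^{k/2}$. Also $\|K\xi K\|_{\rm op}\prec\kappa^{1/2}$, where $\xi$ acts by multiplication.
\item[(b)] $\|ET-T^\sharp\|_\infty\prec m/n$.
\item[(c)] Put $\kappa_1=1$, and $\kappa_k=\kappa$ for $k\ge2$. For nonrandom $\psi$,
\[
\ip\psi{T-ET}\prec(\kappa_k/n)^{1/2}\|\psi\|_2+\|\psi\|_\infty/n .
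\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Insert Lemma \ref{mom} in $ET(z)$. By \eqref{graph}, the term indexed by $(\rho,\sigma,\tau)$ is
\begin{equation}\label{term}
\prec n^{L_\rho-L_\sigma-L_\tau}m^{L_\sigma+L_\tau}\le\kappa^{\max(L_\sigma,L_\tau)}\le\kappa^{k/2}.
\end{equation}
Here we used $L_\rho\le\min(L_\sigma,L_\tau)$ and the absence of singletons. If the root is unmarked, $T(z)^p$ is a tree with $kp$ marks, so $ET(z)^p\prec\kappa^{kp/2}$. Markov's inequality for large even $p$ and a union bound over $z$ prove the first claim.

The trace of $(K\xi K)^p$ is the integral of a cycle with $p$ marks. Its quotients have cycle rank one greater than for a tree, so its expectation is $\prec m^2\kappa^{p/2}$. Large even $p$ gives the second claim.

(b) The first bound in \eqref{term} equals $\kappa^{L_\rho}(m/n)^{L_\sigma+L_\tau-2L_\rho}$. This is at most $m/n$ unless $\sigma=\tau=\rho$. In that case expand both factors $\delta_\rho^\circ$. If $S\ne\emptyset$, then $L_{\rho_S}<L_\rho$, so a term involving $S$ is $\prec\kappa^{L_\rho}/m\le m/n$. The remaining terms are those of $T^\sharp$, up to factors $1+O(1/n)$.

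(c) Put $Y=\ip\psi T$. To compute $EY^b$, apply Lemma \ref{mom} to the marks of $b$ disjoint copies of $T$. After identifying marks according to $\sigma$, the connected components define a partition $\bar\sigma$ of the copies. With $t_\sigma=b-|\bar\sigma|$, the resulting graph has cycle rank $\lambda_\sigma=L_\sigma-t_\sigma$. This rank is nondecreasing in $\sigma$, because identifying two vertices either joins two components or adds a cycle.

Let $c_b(x)$ be the sum of those terms of $EY^b$ for which $\bar\sigma\vee\bar\tau$ has one block, with $x^{|\rho|}$ in place of $E\chi^{|\rho|}$. For such a term, $\bar\rho\le\bar\sigma\wedge\bar\tau$. The rank function of the partition lattice is submodular, so
\[
t_\sigma+t_\tau-t_\rho\ge b-1 .
\]
Bound the product of the $b$ factors $|\psi|$ by the average of their $b$th powers. For each power, hold the corresponding root fixed and apply \eqref{graph} in each coordinate. The coefficient of $x^{|\rho|}$ in the term is then
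\[
\prec\|\psi\|_b^b\,n^{t_\rho-t_\sigma-t_\tau}\,n^{\lambda_\rho-\lambda_\sigma-\lambda_\tau}m^{\lambda_\sigma+\lambda_\tau}
\le\|\psi\|_b^b\,n^{1-b}\kappa^{\max(\lambda_\sigma,\lambda_\tau)}\le\|\psi\|_b^b\,n^{1-b}\kappa_k .
\]
For the last inequality, note that $\lambda_\sigma\ge kb/2-(b-1)\ge1$ if $k\ge2$.

Let $y$ be the right side of (c). For $b\ge2$ the last bound is at most $(\kappa_k\|\psi\|_2^2/n)(\|\psi\|_\infty/n)^{b-2}\le y^b$. Put $\tilde c_b=c_b$ for $b\ge2$, and $\tilde c_1=c_1-EY=c_1-Ec_1(\chi)$. By the moment bounds for $\chi$, every fixed $L_p$ norm of $\tilde c_b(\chi)$ is $\prec y^b$, also for $b=1$.

Before the expectation over $\chi$ is taken, every factor in Lemma \ref{mom} is multiplicative over the blocks of $\bar\sigma\vee\bar\tau$. Thus $EY^p=E\sum_{\mathcal P}\prod_{I\in\mathcal P}c_{|I|}(\chi)$, where $\mathcal P$ runs over the partitions of $[p]$. By the binomial theorem and H\"older's inequality,
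\[
E(Y-EY)^p=E\sum_{\mathcal P}\prod_{I\in\mathcal P}\tilde c_{|I|}(\chi)\prec y^p .
\]
Markov's inequality for large even $p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: the weights.} Since $P_nv^2-\|v\|_2^2=\ip v{K\xi Kv}$ for $v\in\mathcal V$, Lemma \ref{trees}(a) gives the second bound in \eqref{small}. Put $Q=I-K$ and define
\[
E_1=\xi,\qquad g_k=KE_k,\qquad D_k=QE_k,\qquad E_k=-\sum_{i=1}^{k-1}g_iD_{k-i}\quad(k\ge2).
\]
Applying $K$ attaches a new unmarked root, and multiplication joins two roots. By induction, $g_k$ and $D_k$ are fixed linear combinations of trees with $k$ marks, and the trees in $g_k$ have unmarked roots. A tree with a marked root is $\xi$ times a tree with one mark fewer. Lemma \ref{trees}(a) and $|\xi|\le2+\xi$ therefore give
\begin{equation}\label{gD}
\|g_k\|_\infty\prec\kappa^{k/2},\qquad |D_k|\prec\kappa^{(k-1)/2}(2+\xi)\quad\text{uniformly on }[n]^2 .
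\end{equation}
Let $N=\lceil24/\delta\rceil$, $g=\sum_{k\le N}g_k$ and $D=\sum_{k\le N}D_k$. The recursion yields
\[
(1+g)(1+D)=1+\xi+\sum_{i,j\le N,\ i+j>N}g_iD_j .
\]
The last sum is $\prec n\kappa^{N/2}\le n^{-11}$. Since $K(1+D)=0$, w.o.p.\ $\|K\{(1+\xi)/(1+g)\}\|_2\le n^{-10}$. Apply Lemma \ref{convex} to an orthonormal basis of $\mathcal V$, with $c_0=1/2$ and $u_*=n$. We obtain weights $w_i=1/(1+\hat g(z_i))$ with $\hat g\in\mathcal V$ and $\|\hat g-g\|_\infty=O(n^{-9})$. This proves the first bound in \eqref{small}. It also shows that $(1+\xi)/(1+\hat g)=1+D+O(n^{-8})$. As $K1=0$,
\begin{equation}\label{series}
\hat\theta(\psi)=P_n(\psi-K\psi)+\sum_{k=2}^N\ip\psi{D_k}+O(n^{-8})\quad\text{w.o.p.}
\end{equation}

\emph{Step 2: the expansion.} Define $\beta=\sum_{k=2}^ND_k^\sharp$, applying $\sharp$ to each tree. Then $\|\beta\|_\infty\prec\kappa$ by \eqref{graph}. Split $\psi=\psi'+\psi''$, where $\psi'=\psi1[|\psi|\le x]$ and $x=n^{1/2-\delta/4}$. By Lemma \ref{trees}(b) and (c), for $k\ge2$,
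\[
\ip{\psi'}{D_k-D_k^\sharp}\prec m/n+x/n\prec n^{-1/2-\delta/4}.
\]
By \eqref{gD} and $|\psi''|\le\psi^2/x$,
\[
|\ip{\psi''}{D_k}|+|\ip{\psi''}\beta|\prec\kappa^{1/2}x^{-1}(1+P_n\psi^2)\le n^{-1/2-\delta/4}(1+P_n\psi^2).
\]
Together with \eqref{series}, this gives \eqref{exp}.

\emph{Step 3: the bias.} By definition, $\beta$ is a fixed linear combination of terms
\begin{equation}\label{betaform}
n^{-\lambda(\cG)}I_\cG^1\otimes I_\cG^2,\qquad \cG\text{ connected},\quad\lambda(\cG)\ge1 .
\end{equation}
We compute those with $\lambda\le2$. To \emph{contract} a group of factors $\xi$ means to delete them and identify their arguments. Write $x=K\xi$ and $y=Q\xi$. Contracting two factors $x$ gives the kernel $K$, and two factors $y$ give $Q$. An $x$ and a $y$ give $KQ=0$.

The terms with $\lambda=1$ come from the contraction of $E_2=-xy$, so they sum to zero. Hence $\|\beta\|_\infty\prec\kappa^2$, which completes the proof of the theorem.

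We record the terms with $\lambda=2$ for use in Section \ref{sharp}. They come from contracting all three factors in $E_3$, or two pairs in $E_4$, where
\[
E_3=xQ(xy)+yK(xy),\qquad E_4=-xQE_3-K(xy)Q(xy)-yKE_3 .
\]
Each of the two terms of $E_3$ contracts to
\begin{equation}\label{ups}
\begin{aligned}
\Upsilon(z)&=\iint K(z,z')K(z',z'')Q(z',z'')Q(z'',z)\\
&=K(z,z)^2-\int K(z,z')^2K(z',z')-\int K(z,z')^3+\iint K(z,z')K(z',z'')^2K(z'',z).
\end{aligned}
\end{equation}
In $E_4$, only the terms with two factors $x$ and two factors $y$ survive. They are $-xQ(yK(xy))$, $-K(xy)Q(xy)$ and $-yK(xQ(xy))$. Each has one surviving pairing, which gives $-\Upsilon$. The terms of $\beta$ with $\lambda=2$ thus sum to $-n^{-2}Q\Upsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\cG$ be connected with cycle rank $\lambda\ge1$, and let $I_\cG$ be its integral for the kernel $A$. We show that there is a constant $c_\cG\prec m^\lambda$ with
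\begin{equation}\label{boundary}
\|I_\cG-c_\cG\|_{r'}\prec m^{\lambda-1+1/r},
\end{equation}
both on the grid $(s_i)$ and on $[0,1]$.

In each variable the integrand is a cosine polynomial of degree $O(m)<2n$. Its grid average therefore equals its integral over $[0,1]$, and also its average over the circle $\mathbb R/2\mathbb Z$. By \eqref{dir}, $I_\cG$ is an average, over one sign for each edge, of the integrals of $\prod_{vv'}\mathcal D(x_v\pm x_{v'})$. The root variable equals $s$.

Fix the signs and a spanning tree. Since $\mathcal D$ is even, we may reflect nonroot variables so that each tree edge carries $\mathcal D(x_v-x_{v'})$. If all other edges then carry differences, the integral does not depend on $s$, by translation invariance. These terms make up $c_\cG$.

Otherwise some edge, possibly a loop, carries $\mathcal D(x_v+x_{v'})$. Bound the other $\lambda-1$ edges outside the tree by $2m$. Take the increments along the tree as variables of integration, so that $x_v+x_{v'}$ equals $2s$ plus a combination of increments. By Minkowski's inequality, the $L_{r'}$ norm of the term is at most
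\[
(2m)^{\lambda-1}(C\log n)^{C}\sup_y\|\mathcal D(2\,\cdot+y)\|_{r'} .
\]
The function $\mathcal D(2\,\cdot+y)$ is bounded by $2m$ and has $L_1$ norm $O(\log n)$, on the grid and on $[0,1]$. So the supremum is $\prec m^{1/r}$, which proves \eqref{boundary}.

If $\sum_i\psi(i,j)=0$ for all $j$, we may subtract $c_\cG\otimes I^2_\cG$ from $I_\cG^1\otimes I_\cG^2$ without changing its inner product with $\psi$. If $K_2=A$ and $\ip\psi1=0$, we may subtract $c_\cG^2$. In both cases H\"older's inequality, \eqref{graph} and \eqref{boundary} give
\begin{equation}\label{termbound}
n^{-\lambda}\ip\psi{I_\cG^1\otimes I_\cG^2}\prec\|\psi\|_r\,\kappa^{\lambda-2}m^{3+1/r}n^{-2}.
\end{equation}
Only terms \eqref{betaform} with $\lambda\ge2$ remain in $\beta$, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Every pair $(\vep_i,X_j)$ has the law of $(\vep,X)$. Hence $\|\psi_n\|_r$ and $P_n\psi_n^2$ are $O_p(1)$. Condition on the order statistics and apply Theorem \ref{T1} with $K_1=K_2=A$. The points $(s_i,s_{\varpi(i)})$ are spread w.o.p., by the hypergeometric Chernoff bound. Lemma \ref{stable}(b) thus allows the shift by $1/(2n)$ from these points to the arguments in \eqref{constr}. We obtain
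\[
\hat\theta_n=\ip{\psi_n}1+\ip{Q\psi_n}\xi+\ip{\psi_n}\beta+o_p(n^{-1/2}).
\]
Constants are estimated exactly, so the same holds with $\psi_n-\ip{\psi_n}1$ in the bias term. By Theorem \ref{T2}, the bias may be dropped if $\gamma<\gamma_r$.

Lemma \ref{mom} with $k=2$ gives $E\ip g\xi^2\le\|g\|_2^2/(n-1)$ for nonrandom $g$. Let $h$ be a fixed bivariate cosine polynomial, and put $h_n(i,j)=h(s_i,s_j)$. For large $m$, $Qh_n$ is a function of $i$ plus a function of $j$, so $\ip{Qh_n}\xi=0$. The conditional second moment of $\ip{Q\psi_n}\xi$ is therefore at most $\|\psi_n-h_n\|_2^2/(n-1)$. By the Glivenko--Cantelli theorem,
\[
\limsup_nE\|\psi_n-h_n\|_2^2\le2E\{\psi(\vep,X)-h(F(\vep),G(X))\}^2,
\]
where $F,G$ are the two distribution functions. The right side can be made arbitrarily small, so $\ip{Q\psi_n}\xi=o_p(n^{-1/2})$. Finally, $\ip{\psi_n}1=n^{-2}\sum_{i,j}\psi(\vep_i,X_j)$ is a two-sample U-statistic. Its Hoeffding decomposition gives the stated linear term, with remainder $O_p(1/n)$.
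\end{proof}

\end{document}
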